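# The Oracle Property of the Adaptive Function-on-Scalar Lasso Can Hold in Every Finite Dimension and Fail in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known conditions for the oracle property of the adaptive function-on-scalar lasso, AFSL, do not involve the Hilbert space of the outcomes. It is shown that, for a given design, the property itself can depend on that space. Consider Gaussian errors, $N$ subjects, $I$ predictors, minimum signal $b_N$, and a support of size $I_0\to\infty$, with $I\ge I_0^2$ and $I_0\log I\ll N$. Suppose that $I_0\log I_0\log I\ll Nb_N^2\ll I_0^2\log I$. Then for every $d$ there is a nearly orthogonal design, with a fixed support, on which suitably tuned AFSL has the oracle property for all coefficients spanning at most $d$ dimensions. For some coefficients spanning $d+1$ dimensions, no choice of the two tuning parameters gives the property. In the same regime there are designs on which it holds in every finite-dimensional outcome space and fails in $L^2[0,1]$. A matching upper bound is also given: under a sparse eigenvalue condition, $Nb_N^2\gg I_0^2\log I$ is sufficient for the oracle property of AFSL and, in the worst case, necessary.

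## 1 Introduction

Methods for functional data are often justified by showing that a scalar or multivariate argument works in any Hilbert space. It is then tempting to conclude that a design which is harmless for vector outcomes is also harmless for curves. In this paper we show that this conclusion is false for the adaptive function-on-scalar lasso, AFSL.

Barber, Reimherr and Schill (2017) introduced the function-on-scalar lasso, FSL. Fan and Reimherr (2017) used it to build adaptive weights, following Zou (2006). With $N$ subjects, $I$ predictors, $I_0$ true predictors and minimum signal $b_N$, their oracle property requires $Nb_N^2\gg I_0^2\log^2 I$, whatever the outcome space. Smoothing was added by Parodi and Reimherr (2018) and by Mirshani and Reimherr (2021), whose oracle theorem has the same requirement. The squared logarithm comes from a lower limit on the tuning parameter, which also appears in Zhou, van de Geer and Bühlmann (2009) and Wei and Huang (2010). The closest negative result is that of van de Geer, Bühlmann and Zhou (2011), who showed that the scalar adaptive lasso generally needs stronger signals than thresholding for exact selection.

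Existing uniform guarantees suggest that the dimension of the outcome is irrelevant. The restricted eigenvalue condition passes from scalars to functions (Barber et al., 2017), and the null space property passes from scalars to vectors (Lai and Liu, 2011). The group penalty can do worse than separate lassos for particular coefficients (van den Berg and Friedlander, 2010; Obozinski, Wainwright and Jordan, 2011). We know of no earlier example in which the oracle property holds for *all* coefficients in one dimension and fails in the next.

Our contributions, all for Gaussian errors and under the growth and signal conditions of Section 4, are the following. (1) For each $d$ we construct a nearly orthogonal design and a support on which $Nb_N^2\gg I_0\log I_0\log I$ suffices for all coefficients of rank at most $d$, while rank $d+1$ requires $Nb_N^2\gg I_0^2\log I$. The lower bound covers all values of both tuning parameters. (2) We deduce that, between these two signal levels, the oracle property can hold in every finite-dimensional space and fail in an infinite-dimensional one. (3) Under a sparse eigenvalue condition we remove a factor $\log I$ from the known sufficient condition, so that it meets the lower bound.

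Section 2 fixes notation and Section 3 explains the mechanism. The results are stated in Section 4 and discussed in Section 5. The Appendix contains the construction and all proofs.

## 2 Background

Let $\mathcal H$ be a real separable Hilbert space. We observe
$$Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\varepsilon_n,\qquad 1\le n\le N,$$
where $X_{ni}\in\mathbb R$ and the other terms lie in $\mathcal H$. Products of $\mathcal H$ carry the usual Hilbert norm. Real matrices act on such products with their usual operator norms and eigenvalue bounds.

Write $\mathcal S$ for the support of $\beta^\star$ and $I_0=|\mathcal S|$. The *rank* of $\beta^\star$ is the dimension of the span of the $\beta_i^\star$. Let $X_j$ be the $j$th column of the design $\mathbf X$, and let $\hat\Sigma=N^{-1}\mathbf X^\top\mathbf X$. Its blocks $\hat\Sigma_{11}$ and $\hat\Sigma_{21}$ are indexed by $\mathcal S\times\mathcal S$ and $\mathcal S^c\times\mathcal S$.

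For $\lambda_0>0$ and $\lambda\ge0$, the FSL estimate $\tilde\beta$ and the AFSL estimate $\hat\beta$ are minimizers of
$$\tfrac12\|Y-\mathbf X\beta\|^2+\lambda_0\sum_j\|\beta_j\|\qquad\text{and}\qquad\tfrac12\|Y-\mathbf X\beta\|^2+\lambda\sum_j\frac{\|\beta_j\|}{\|\tilde\beta_j\|},$$
respectively. Predictors with $\tilde\beta_j=0$ are excluded from the second problem. The support of $\hat\beta$ is $\hat{\mathcal S}$, and the oracle estimate $\hat\beta_O$ is least squares restricted to $\mathcal S$.

We write $a_N\ll c_N$ when $a_N/c_N\to0$, and "w.h.p." for "with probability tending to one."

## 3 False Positives in Adaptive Function-on-Scalar Regression

AFSL must remove the false positives of FSL without noticeably shrinking the true coefficients. One large false positive can make this impossible.

**Example 1 (Orthogonal False Positive).** Suppose that $\hat\Sigma_{11}$ is the identity and that a null column $X_j$ is orthogonal to all true columns. If $\hat{\mathcal S}=\mathcal S$, the subgradient conditions give $\lambda\ge\|\tilde\beta_j\|\,\|X_j^\top\varepsilon\|$, and $\|\hat\beta_i-\hat\beta_{O,i}\|=\lambda/(N\|\tilde\beta_i\|)$ for $i\in\mathcal S$. Therefore
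$$\sqrt N\|\hat\beta-\hat\beta_O\|\ge\frac{\|X_j^\top\varepsilon\|}{\sqrt N}\,\|\tilde\beta_j\|\Big(\sum_{i\in\mathcal S}\|\tilde\beta_i\|^{-2}\Big)^{1/2}.$$
When the $\|\tilde\beta_i\|$ are of order $b_N$, equivalence with the oracle requires $\|\tilde\beta_j\|\ll b_N/\sqrt{I_0}$. ∎

The FSL equations are a system of coupled soft thresholds. A linear combination of three soft thresholds can test whether a vector has approximately a prescribed norm, and finitely many such tests can certify linear independence. We choose the correlations between predictors so that FSL performs these tests on the true coefficients.

At rank at most $d$, some test fails and a certain null predictor is not selected. At rank $d+1$ all tests can pass, and that predictor receives a coefficient of order $\sqrt{I_0}\,\lambda_0/N$. One might try to avoid this by taking $\lambda_0$ small. A second group of predictors, which is harmless at the usual $\lambda_0$, produces a large false positive in that case.

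## 4 Oracle Property

We first state the model assumptions and the property under study, which is that of Fan and Reimherr (2017).

**Assumption 1.** The design is deterministic with $\|X_j\|^2=N$. The errors are i.i.d. centered Gaussian with covariance operator $C$, where $\mathcal H$ and $C$ do not depend on $N$. Finally, $\min_{i\in\mathcal S}\|\beta_i^\star\|\ge b_N$.

**Definition 1.** AFSL has the *oracle property* if $P(\hat{\mathcal S}=\mathcal S)\to1$ and $\sqrt N\|\hat\beta-\hat\beta_O\|=o_P(1)$.

The upper bound uses the sparse Riesz condition of Zhang and Huang (2008).

**Assumption 2.** For a fixed $\tau>1$, all principal submatrices of $\hat\Sigma$ of order at most $80\tau^2I_0$ have eigenvalues in $[1/\tau,\tau]$.

Fan and Reimherr instead bound the eigenvalues of $\hat\Sigma_{11}$ and assume $\|\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\|_{op}\le\phi<1$. Neither set of conditions implies the other.

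Some control of the null columns is needed in either approach. Let $\hat\Sigma_{11}$ be the identity and $u=I_0^{-1/2}\sum_{i\in\mathcal S}X_i$. Take two null columns $u/2\pm\sqrt3z/2$, with $z$ standardized and orthogonal to the true columns. The operator norm is then $2^{-1/2}$, yet the two columns sum to $u$. Thus the restricted eigenvalue condition must be assumed, and does not follow as stated in Lemma 1 of the arXiv version of their paper.

**Theorem 1 (Sufficient Signal).** *Let Assumptions 1 and 2 hold and $I\to\infty$. Take $\lambda_0=K\sqrt{N\log I}$ with $K>0$ fixed and $K^2\ge160\operatorname{tr}C$. Then AFSL has the oracle property whenever*
$$\sqrt{I_0\log I}\ll\lambda\ll\sqrt N\,b_N/\sqrt{I_0}.$$

Such a $\lambda$ exists exactly when $Nb_N^2\gg I_0^2\log I$. The earlier lower limit on $\lambda$ was $\sqrt{I_0}\log I$.

Our examples use the following regime and class of designs.

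**Assumption 3.** $I_0\to\infty$, $I\ge I_0^2$, and $I_0\log I\ll N$.

**Definition 2.** A design with support $\mathcal S$ is *$(\phi,M)$-orthogonal* if $\hat\Sigma_{11}$ is the identity, $\|\hat\Sigma_{21}\|_{op}\le\phi$, and all principal submatrices of $\hat\Sigma$ of order at most $MI_0$ have eigenvalues in $[1-\phi,1+\phi]$.

For small $\phi$ and large $M$, such designs satisfy both Assumption 2 and the design conditions of Fan and Reimherr. The following is our main result.

**Theorem 2 (Rank Threshold).** *Fix an integer $d\ge0$, $\phi\in(0,1/2]$, $M\ge1$, and a space $\mathcal H_\circ$ of dimension greater than $d$ with a covariance $C_\circ\neq0$. Let Assumption 3 hold and $Nb_N^2\gg\log I$. For large $N$ there are $(\phi,M)$-orthogonal designs, with supports $\mathcal S$ of size $I_0$, that have the following properties.*

1. *Take any $\mathcal H$, any $C$, and any coefficients of rank at most $d$ with support $\mathcal S$ satisfying Assumption 1. Let $\lambda_0=K\sqrt{N\log I}$, where $K$ is a sufficiently large constant depending on $d$, $\phi$ and $\operatorname{tr}C$. Then AFSL has the oracle property whenever*
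$$\sqrt{\log I_0\log I}\ll\lambda\ll\sqrt N\,b_N/\sqrt{I_0}.$$
*Whether or not this range is empty, $\lambda=b_N\sqrt{N\log I}$ gives $P(\hat{\mathcal S}=\mathcal S)\to1$.*

2. *In $(\mathcal H_\circ,C_\circ)$ there are coefficients of rank $d+1$, with support $\mathcal S$ and $b_N\le\|\beta_i^\star\|\le2b_N$ on $\mathcal S$, for which the following holds w.h.p. For all $\lambda_0>0$ and $\lambda\ge0$, every AFSL estimate with $\hat{\mathcal S}=\mathcal S$ satisfies*
$$\sqrt N\|\hat\beta-\hat\beta_O\|\ge c\,\Xi\,\sqrt{\frac{I_0^2\log I}{Nb_N^2}}.$$
*Here $c>0$ is a constant, and $\Xi>0$ is a random variable whose law depends only on $C_\circ$. If $Nb_N^2\ll\sqrt{I_0\log I}$, then w.h.p. no tuning gives $\hat{\mathcal S}=\mathcal S$.*

Part 2 applies to cross-validation, to information criteria, and even to tuning rules that know $\beta^\star$. The case $d=0$ identifies the worst-case threshold in every outcome space.

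**Corollary 1.** *Fix $\mathcal H$, $C\ne0$ and $\tau>1$, and let Assumption 3 hold. AFSL can be tuned to have the oracle property for every sequence of designs and coefficients satisfying Assumptions 1 and 2 if and only if $Nb_N^2\gg I_0^2\log I$.*

Letting $d$ grow separates multivariate from functional outcomes.

**Corollary 2 (Finite Versus Infinite Dimensions).** *Fix $\phi\in(0,1/2]$, $M\ge1$, and an infinite-dimensional $\mathcal H_\circ$ with $C_\circ\ne0$. Let Assumption 3 hold and*
$$I_0\log I_0\log I\ll Nb_N^2\ll I_0^2\log I.$$
*There are $(\phi,M)$-orthogonal designs with supports $\mathcal S$, and a single sequence $(\lambda_0,\lambda)$, such that:*

1. *with this tuning, AFSL has the oracle property in every finite-dimensional $\mathcal H$, for every $C$ and all coefficients with support $\mathcal S$ satisfying Assumption 1;*
2. *in $(\mathcal H_\circ,C_\circ)$ there are such coefficients for which no tuning, data-dependent or not, gives the oracle property;*
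3. *if the outcomes in part 2 are projected onto the first $k$ eigenfunctions of $C_\circ$, for any fixed $k\ge1$, then part 1 applies to the projected model.*

For instance, one may take $\mathcal H_\circ=L^2[0,1]$, Brownian errors, $b_N=1$, $I_0=\lfloor N^{2/3}\rfloor$ and $I=N^2$.

## 5 Conclusion and Future Work

Under our assumptions, the worst-case signal threshold for the oracle property of AFSL is $Nb_N^2\gg I_0^2\log I$ in every Hilbert space. For an individual design, however, one extra outcome dimension can raise the threshold by a factor of order at least $I_0/\log I_0$.

These are statements about AFSL, and other estimators can do better. By Lemma 2 below, thresholding FSL at $b_N/2$ and refitting has the oracle property under Assumptions 1 and 2 once $Nb_N^2\gg I_0\log I$ and $I\to\infty$.

Our designs are engineered for a fixed support, and we do not know whether a similar separation can hold uniformly over supports. We also do not claim that the signal range for the selection failure in Theorem 2 is sharp. Finally, it remains open whether Theorem 1 holds for sub-Gaussian errors or under a restricted eigenvalue condition alone.

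## Appendix A Proofs

Put $s=I_0$, $\ell=\log I$, $B=\sqrt Nb_N$, $A=\mathbf X/\sqrt N$, $\theta=\sqrt N\beta$ and $\mu=\lambda_0/\sqrt N$. The columns $a_j$ of $A$ are unit vectors. In these units FSL has penalty $\mu\sum\|\theta_j\|$ and AFSL has penalty $\lambda\sum\|\theta_j\|/\|\tilde\theta_j\|$.

Let $\mathbf H$ project onto the orthogonal complement of the true columns, and define
$$h=\tilde\theta-\theta^\star,\quad\xi_j=a_j^\top\varepsilon,\quad Z_j=a_j^\top\mathbf H\varepsilon,\quad D=\max_j\|h_j\|,\quad\Delta=\max_{j\notin\mathcal S}\|\tilde\theta_j\|\,\|Z_j\|.$$

For $t\ge1$ we have $P(\|\xi_j\|^2>5t\operatorname{tr}C)\le e^{-t}$, and likewise for $Z_j$ (Barber et al., 2017; Lemma 3 of Fan and Reimherr, 2017). Hence a maximum of $k\ge2$ such norms is $O_P(\sqrt{\log k})$, and w.h.p.
$$\max_j\|\xi_j\|^2\le10\,\ell\operatorname{tr}C.\tag{1}$$

Let $T_t(v)=(1-t/\|v\|)_+v$ and $T=T_1$. Then $\Pi(v)=v-T(v)$ is the projection onto the unit ball, and both $T$ and $\Pi$ are 1-Lipschitz. With $\rho=(Y-A\tilde\theta)/\mu$, the FSL optimality conditions are
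$$\|a_j^\top\rho\|\le1,\qquad\langle a_j^\top\rho,\tilde\theta_j\rangle=\|\tilde\theta_j\|.\tag{2}$$
Equivalently,
$$\tilde\theta_j=T_\mu(v_j),\quad a_j^\top\rho=\Pi(v_j/\mu),\qquad\text{where } v_j=\theta_j^\star+\xi_j-\sum_{k\ne j}\hat\Sigma_{jk}h_k.\tag{3}$$

In either stage, all minimizers have the same residual. So if one minimizer satisfies a subgradient inequality strictly, every minimizer vanishes at that coordinate.

### A.1 Theorem 1: Preliminary

**Lemma 1.** *Suppose that the eigenvalues of $\hat\Sigma_{11}$ are at least $1/\tau$ and that $\lambda>0$. If $\sqrt s(1+D)=o_P(B)$, $\Delta=o_P(\lambda)$ and $\lambda\sqrt s\ll B$, then AFSL has the oracle property.*

*Proof.* W.h.p., $\|\tilde\theta_i\|\ge B/2$ on $\mathcal S$. Let $\check\theta$ minimize the AFSL objective among vectors supported in $\mathcal S$. Then
$$\check\theta_{\mathcal S}=\hat\theta_{O,\mathcal S}-\lambda\hat\Sigma_{11}^{-1}\varsigma,\qquad\text{with }\|\varsigma_i\|\le2/B.$$
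Thus $\|\check\theta-\hat\theta_O\|\le2\tau\lambda\sqrt s/B\to0$. Since $\|\hat\theta_O-\theta^\star\|=O_P(\sqrt s)=o_P(B)$, the support of $\check\theta$ is $\mathcal S$ w.h.p.

For $j\notin\mathcal S$,
$$\|\tilde\theta_j\|\,\|a_j^\top(Y-A\check\theta)\|=\|\tilde\theta_j\|\,\|Z_j+\lambda a_j^\top A_{\mathcal S}\hat\Sigma_{11}^{-1}\varsigma\|.\tag{4}$$
This is at most $\Delta+2\lambda D\sqrt{\tau s}/B$, which is less than $\lambda$ w.h.p. Hence $\check\theta$ is the unique AFSL estimate. ∎

The next lemma uses standard lasso arguments (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009).

**Lemma 2.** *Let Assumption 2 hold. On the convex set $\Omega=\{\varepsilon:\max_j\|\xi_j\|\le\mu/2\}$, the FSL estimate is unique, has at most $36\tau^2s$ false positives, satisfies $\|h\|\le3\tau\mu\sqrt s$, and is $\sqrt\tau$-Lipschitz in $\varepsilon$.*

*Proof.* Write $\|\cdot\|_1$ for the sum of the coordinate norms. Take the inner product of $A^\top Ah=\xi-\mu A^\top\rho$ with $h$ and use (2):
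$$\|Ah\|^2\le\tfrac32\mu\|h_{\mathcal S}\|_1-\tfrac12\mu\|h_{\mathcal S^c}\|_1.$$
In particular, $\|h_{\mathcal S^c}\|_1\le3\sqrt s\|h_{\mathcal S}\|$.

Order $\mathcal S^c$ by decreasing $\|h_j\|$ and cut it into groups $\mathcal J_1,\mathcal J_2,\dots$ of size $k=\lceil36\tau^2s\rceil$. Then $\sum_{l\ge2}\|h_{\mathcal J_l}\|\le\|h_{\mathcal S^c}\|_1/\sqrt k\le\|h_{\mathcal S}\|/(2\tau)$. It follows that
$$\|Ah\|\ge\tau^{-1/2}\|h_{\mathcal S\cup\mathcal J_1}\|-\tau^{1/2}\sum_{l\ge2}\|h_{\mathcal J_l}\|\ge\frac{\|h_{\mathcal S}\|}{2\sqrt\tau}.$$
The two displays give $\|Ah\|\le3\mu\sqrt{\tau s}$.

Each false positive has $\|a_j^\top Ah\|\ge\mu/2$. Any $k'\le80\tau^2s$ of them therefore satisfy $k'\mu^2/4\le\tau\|Ah\|^2$, that is, $k'\le36\tau^2s$. This bounds their total number, and Assumption 2 then gives $\|h\|\le\sqrt\tau\|Ah\|$.

Finally, let $h,h'$ correspond to $\varepsilon,\varepsilon'\in\Omega$. Monotonicity of subgradients gives
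$$\|A(h-h')\|^2\le\langle\varepsilon-\varepsilon',A(h-h')\rangle.\tag{5}$$
Since $h-h'$ has at most $73\tau^2s$ nonzero coordinates, $\|h-h'\|\le\sqrt\tau\|\varepsilon-\varepsilon'\|$. This also proves uniqueness. ∎

### A.2 Theorem 1: Proof

Here $\mu=K\sqrt\ell$, so (1) and Lemma 2 give $D=O_P(\sqrt{s\ell})$. By Lemma 1 it remains to show that $\Delta=O_P(\sqrt{s\ell})$. Bounding the two factors of $\Delta$ separately loses a factor $\sqrt\ell$. We instead integrate by parts, in the spirit of the Stein calculations for the lasso in Bellec and Zhang (2021).

If $z$ is standard normal and $\varphi$ is bounded and Lipschitz, then
$$\mathbb E[z^2\varphi^2]=\mathbb E\varphi^2+2\mathbb E[z\varphi\varphi']\le\mathbb E\varphi^2+\tfrac12\mathbb E[z^2\varphi^2]+2\mathbb E\varphi'^2.$$
Hence
$$\mathbb E[z^2\varphi^2]\le2\mathbb E\varphi^2+4\mathbb E\varphi'^2.\tag{6}$$

Let $\chi=\min\{1,(2-4\max_j\|\xi_j\|/\mu)_+\}$. This function is $(4/\mu)$-Lipschitz in $\varepsilon$ and vanishes outside the interior of $\Omega$. By (1), it equals one w.h.p.

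For $j\notin\mathcal S$, put $\varphi_j=\chi\|\tilde\theta_j\|$. By Lemma 2, $\varphi_j$ is bounded and Lipschitz along every line. A nonnegative function has derivative zero at any zero where it is differentiable. So along any line, parametrized by length, the derivative of $\varphi_j$ is bounded in absolute value almost everywhere by
$$\psi_j=(4\|\tilde\theta_j\|/\mu+\sqrt\tau)\,\mathbf 1\{\varphi_j>0\}.$$
Lemma 2 gives $\sum_j\varphi_j^2\le9\tau^2\mu^2s$ and $\sum_j\psi_j^2\le360\tau^3s$.

Let $(\sigma_k^2,e_k)$ be the eigenpairs of $C$ with $\sigma_k>0$, and let $u_j=\mathbf Ha_j/\|\mathbf Ha_j\|$. The variable $z_{jk}=\langle u_j^\top\varepsilon,e_k\rangle/\sigma_k$ is standard normal and is independent of the part of $\varepsilon$ orthogonal to $u_j\otimes e_k$. Also, $\|Z_j\|^2\le\sum_k\sigma_k^2z_{jk}^2$. Applying (6) conditionally to each $z_{jk}$ gives
$$\mathbb E\sum_{j\notin\mathcal S}\varphi_j^2\|Z_j\|^2\le\sum_k\sigma_k^2\big(18\tau^2\mu^2s+1440\sigma_k^2\tau^3s\big)=O(s\ell).$$
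Markov's inequality completes the proof. ∎

### A.3 Theorem 2: Preliminary

Let $m=d+1$, $L=m(m+1)/2$ and $\delta=1/(4L)$. Choose orthonormal $e_1,\dots,e_m\in\mathcal H_\circ$, where $e=e_1$ is the first eigenfunction of $C_\circ$, with eigenvalue $\sigma^2>0$. Define the linearly independent unit vectors
$$\zeta_1=e,\qquad\zeta_k=(1-\delta)e+\sqrt{1-(1-\delta)^2}\,e_k\quad(2\le k\le m).$$

**Lemma 3 (Rank Test).** *There are real numbers $\gamma_r$ and $\alpha_{rk}$, for $r\le3L$ and $k\le m$, depending only on $d$, such that*
$$f(x)=\sum_r\gamma_rT\Big(\sum_k\alpha_{rk}x_k\Big)$$
*satisfies $\|f(\pm\zeta)\|\ge1+\delta$, while $\|f(x)\|\le1-\delta$ for all linearly dependent $x_1,\dots,x_m$ in any Hilbert space.*

*Proof.* By polarization, the $L$ numbers $\|x_k+x_{k'}\|$, $k\le k'$, determine the Gram matrix of $x$ continuously. Put $c_{kk'}=\|\zeta_k+\zeta_{k'}\|\ge3/2$. Since $\zeta$ has a nonsingular Gram matrix, there is $\epsilon\in(0,1)$ such that $x$ is linearly independent whenever every $\|x_k+x_{k'}\|$ is within $\epsilon$ of $c_{kk'}$.

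The usual expression of a tent function through three hinges gives
$$\epsilon^{-1}(T_{c-\epsilon}-2T_c+T_{c+\epsilon})(v)=\Big(1-\frac{|\|v\|-c|}{\epsilon}\Big)_+\frac v{\|v\|}.$$
Let $f(x)$ be $(L-\frac12)^{-1}$ times the sum of these $L$ tents, with $c=c_{kk'}$ and $v=x_k+x_{k'}$. It has the required form because $T_t(v)=tT(v/t)$.

If $x$ is dependent, at least one tent vanishes, so $\|f(x)\|\le(L-1)/(L-\frac12)\le1-\delta$. At $x=\zeta$, each tent is a unit vector whose inner product with $e$ is at least $1-\delta$. Thus $\|f(\zeta)\|\ge(L-\frac14)/(L-\frac12)\ge1+\delta$. Finally, $f$ is odd. ∎

**The design.** Put
$$k_0=\lceil12/\phi\rceil,\quad\eta=4/k_0\le\phi/3,\quad\eta'=\sqrt{1-\eta^2},\quad\Gamma=4+\sum|\gamma_r|+\sum|\alpha_{rk}|.$$
Let $\kappa$ be the largest reciprocal of an integer with $\kappa\le\eta^2\delta/(54\Gamma^4)$. With Corollary 2 in mind, we allow $d$ to depend on $N$, subject to
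$$\kappa^{-6}\ll\min(s,\ell).\tag{7}$$
The constants $K_1,Q,\nu,c_1,c_2$ below do not depend on $d$.

The columns form three blocks lying in mutually orthogonal subspaces, so both objectives separate over the blocks.

*The rank block.* Let $n_2=\lfloor\kappa^2s/(4m)\rfloor$, $n_1=n_2/\kappa$ and $n_0=n_1/\kappa$. The block has four layers:

- $m$ input groups of $n_0$ true columns each;
- $3L$ hidden groups of $n_1$ null columns each;
- $n_2$ null detector columns;
- one null column $a_*$.

Its Gram matrix is the identity minus a symmetric matrix $W$, whose only nonzero entries are
$$\begin{array}{ll}\alpha_{rk}/n_0&\text{between input group }k\text{ and hidden group }r,\\ \gamma_r/n_1&\text{between hidden group }r\text{ and the detectors},\\ \eta/\sqrt{n_2}&\text{between the detectors and }a_*.\end{array}$$
These three rectangular pieces have Frobenius norms at most $\Gamma\sqrt\kappa$, $\Gamma\sqrt\kappa$ and $\eta$. Hence $\|W\|_{op}\le3\eta\le\phi$, and the Gram matrix is positive definite. The last layer uses a familiar device, a single column weakly correlated with many selected ones; compare van de Geer et al. (2011).

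*The wide block.* Let $E$ be a subspace of dimension $n=\lceil K_1s\ell\rceil$, and let $p\in E$ be a unit vector. Let $q$ and $u_0$ be orthonormal and orthogonal to $E$. Set
$$u_2=\frac{p+q}{\sqrt2},\qquad a_\dagger=\frac{p-q}{\sqrt2},\qquad u_1=\eta u_0+\eta'u_2.$$
The block consists of:

- an orthonormal set $V$ of $\lfloor s/(4k_0^2)\rfloor$ null columns with $|V|^{-1/2}\sum_Va_j=u_1$;
- an orthonormal set $U$ of $k_0^2|V|$ true columns with $|U|^{-1/2}\sum_Ua_i=u_0$;
- the null column $a_\dagger$;
- null columns $g_1,\dots,g_J\in E$, with $J$ chosen so that the design has $I$ columns in all.

The complements of $u_0$ in $\operatorname{span}U$ and of $u_1$ in $\operatorname{span}V$ are taken orthogonal to each other and to $E,q,u_0$. Thus $\hat\Sigma_{ij}=4/|U|$ for $i\in U$ and $j\in V$. For large $N$ we have $s/5\le|U|\le s/4$.

*The plain block.* This consists of the remaining true columns, which are orthonormal. There are at least $s/2$ of them.

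For large $N$, at most $s$ null columns lie outside $\{g_j\}$, and $J\ge I/2$. The design occupies $O(s\ell)$ dimensions, so it fits in $\mathbb R^N$, even with centered columns.

Draw $p,g_1,\dots,g_J$ independently and uniformly from the unit sphere of $E$. If $K_1\ge1$ is large enough in terms of $\phi$ and $M$, then there is a constant $Q$ such that w.h.p.:

- **(G1)** any set of at most $Ms$ of the $g_j$ has Gram matrix within $\eta$ of the identity in operator norm;
- **(G2)** $\max_j|\langle g_j,p\rangle|\le2\sqrt{\ell/n}\le\eta/(32\sqrt{Ms})$;
- **(G3)** every $w\in E$ equals $\sum_jc_jg_j$ for some reals with $\sum|c_j|\le Q\sqrt s\|w\|$.

Property (G2) follows from $P(|\langle g_j,p\rangle|>x)\le2e^{-nx^2/2}$. The other two follow from standard facts about an $n\times J$ matrix with independent $\mathcal N(0,1/n)$ entries, in which $c,c'$ are absolute constants.

First, if $n\ge c'\eta^{-2}k\log(eJ/k)$, then with probability at least $1-2e^{-c\eta^2n}$ every $k$ columns have Gram matrix within $\eta/2$ of the identity. Second, if $J\ge2n$, then with probability at least $1-e^{-cn}$ every unit vector is a combination of the columns with coefficient $\ell_1$ norm at most $c'\sqrt{n/\log(eJ/n)}$. These are the restricted isometry and quotient properties (Foucart and Rauhut, 2013, Chapters 9 and 11; Wojtaszczyk, 2010).

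In our setting $I\ge s^2$ gives $\log(eJ/n)\ge\ell/3$ for large $N$. The Gaussian column norms tend to one uniformly because $n\gg\ell$, so normalizing the columns yields (G1) and (G3).

Under (G1) and (G2) the design is $(\phi,M)$-orthogonal. The true columns are orthonormal and $\|\hat\Sigma_{21}\|_{op}\le\eta$. For at most $Ms$ columns of the wide block, the Gram matrix differs from the identity by three pieces, each of norm at most $\eta$. They are the $U$–$V$ piece, the piece in (G1), and the piece with entries $\langle g_j,p\rangle\langle p,a_l\rangle$ for $l\in V\cup\{\dagger\}$.

Note also that $a_*$ and $a_\dagger$ are orthogonal to every true column, and that
$$\sum_{i\in\mathcal S}|\hat\Sigma_{ji}|\le\Gamma\qquad(j\notin\mathcal S).\tag{8}$$

**Lemma 4 (Rank Block).** *Let $x_k^\star$ be the average of $-\Pi(\theta_i^\star/\mu)$ over input group $k$.*

*(a) If $\|\xi_j\|\le\kappa\mu$ on the block and $x_1^\star,\dots,x_m^\star$ are linearly dependent, then $\|h_j\|\le\mu/\kappa$ on the block.*

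*(b) If $\xi_j=0$ on the block and $x^\star=-\zeta$, then $\|\tilde\theta_*\|\ge\mu(\eta\delta\sqrt{n_2}/3-1)$.*

*Proof.* By scaling, take $\mu=1$. Let $x_k$, $y_r$ and $z$ be the averages of $h$ over input group $k$, hidden group $r$ and the detectors. For the four layers, (3) reads
$$\begin{aligned}h_i&=T\Big(\theta_i^\star+\xi_i+\kappa\sum_r\alpha_{rk}y_r\Big)-\theta_i^\star,& h_j&=T\Big(\xi_j+\sum_k\alpha_{rk}x_k+\kappa\gamma_rz\Big),\\ h_l&=T\Big(\xi_l+\sum_r\gamma_ry_r+\eta h_*/\sqrt{n_2}\Big),& h_*&=T(\xi_*+\eta\sqrt{n_2}\,z).\end{aligned}$$
We have $\|T(w+v)\|\le\|v\|$ whenever $\|w\|\le1$. The last equation therefore gives $\eta\|h_*\|/\sqrt{n_2}\le\|z\|/2$.

Let $D_0,D_1,D_2$ be the largest norms of the coordinates of $h$ in the first three layers. Then
$$D_2\le\Gamma D_1+D_2/2,\qquad D_1\le\Gamma D_0+\kappa\Gamma D_2,\qquad D_0\le2+\kappa\Gamma D_1.$$
Since $\kappa\Gamma^2\le1/4$, we obtain in turn $D_2\le2\Gamma D_1$, $D_1\le2\Gamma D_0$ and $D_0\le4$. All three are at most $16\Gamma^2\le1/\kappa$.

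The Lipschitz property of $T$ now gives $\|x_k-x_k^\star\|\le9\kappa\Gamma^2$, and then $\|y_r-T(\sum_k\alpha_{rk}x_k^\star)\|\le26\kappa\Gamma^3$. For every detector $l$ it follows that
$$\Big\|\xi_l+\sum_r\gamma_ry_r-f(x^\star)\Big\|\le27\kappa\Gamma^4\le\delta/2.$$

In case (a), Lemma 3 gives $\|h_l\|\le\|z\|/2$ for every detector. Averaging shows that $z=0$, and hence $h_*=0$.

In case (b), every $h_l$ equals $z$, and Lemma 3 gives $\|z\|\ge\delta/2-\|z\|/2$. Thus $\|z\|\ge\delta/3$, and the equation for $h_*$ proves the claim. ∎

The next lemma is the tool for small $\mu$. It says that, once the $g_j$ are fitted to the noise, the objective is nearly flat in the direction $p\otimes e$. For $v\in E\otimes\mathcal H_\circ$ and $x\in\mathcal H_\circ$, define
$$F_\mu(v)=\min_{\vartheta\in\mathcal H_\circ^J}\Big\{\frac1{2\mu}\Big\|v-\sum_jg_j\otimes\vartheta_j\Big\|^2+\sum_j\|\vartheta_j\|\Big\},\qquad G_\mu(x)=F_\mu(\varepsilon_E+p\otimes x),$$
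where $\varepsilon_E$ is the component of $\varepsilon$ in $E$. Adding $c_jx$ to $\vartheta_j$, with $c_j$ from (G3), shows that
$$|F_\mu(v+w\otimes x)-F_\mu(v)|\le Q\sqrt s\,\|w\|\,\|x\|\qquad(w\in E).\tag{9}$$

**Lemma 5 (Flatness).** *Let $\nu=\eta/(30Q)$ and $R=\nu\sigma\sqrt n$. W.h.p. over $p$, the $g_j$ and $\varepsilon$,*
$$G_\mu(-Re)-G_\mu(0)\le\nu Q\sqrt s\,R\qquad\text{for all }\mu>0.\tag{10}$$

*Proof.* Write $\varepsilon_E=\sigma z\otimes e+\varepsilon'$ and $p=-z'/\|z'\|$. Here $z$ and $z'$ are standard normal in $E$, and $z,z',\varepsilon'$ are independent. Condition on $\varepsilon'$ and on vectors $g_j$ satisfying (G3).

By (9), $\Psi_\mu(w)=F_\mu(\sigma w\otimes e+\varepsilon')$ is $\Lambda$-Lipschitz in $w$, where $\Lambda=\sigma Q\sqrt s$. As a function of $\mu$ it is nonincreasing and tends to zero at infinity. It is also continuous, being concave in $1/\mu$. By (9), it is at most $Q\sqrt s$ times the sum of the norms of the $n$ coordinates of $\sigma w\otimes e+\varepsilon'$.

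Thus $\Psi_\mu$ and its conditional mean $\bar\Psi_\mu=\mathbb E_z\Psi_\mu(z)$ extend continuously to $\mu\in[0,\infty]$, and $\bar\Psi_0=O_P(\Lambda n)$. Choose $O_P(n)$ grid points, including $0$ and $\infty$, such that $\bar\Psi$ falls by at most $\Lambda$ between neighbors. At each grid point, Gaussian concentration gives $P(|\Psi_\mu(z)-\bar\Psi_\mu|>\Lambda t)\le2\exp(-t^2/2)$. A union bound and monotonicity yield
$$\sup_\mu|\Psi_\mu(z)-\bar\Psi_\mu|=O_P(\Lambda\sqrt{\log n}).$$
The same holds for the standard normal vector $z''=(z+\nu z')/\sqrt{1+\nu^2}$.

Now $G_\mu(0)=\Psi_\mu(z)$ and $G_\mu(-Re)=\Psi_\mu(z+\nu\sqrt n\,z'/\|z'\|)$. The distance from this last argument to $z''$ is at most
$$\nu\big|\sqrt n-\|z'\|\big|+\tfrac12\nu^2\|z''\|=(\tfrac12\nu^2+o_P(1))\sqrt n.$$
So the left side of (10) is at most $(\frac12\nu^2+o_P(1))\Lambda\sqrt n$, uniformly in $\mu$. The right side equals $\nu^2\Lambda\sqrt n$. ∎

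By Fubini's theorem we can fix, for each large $N$, vectors $p$ and $g_j$ satisfying (G1)–(G3) such that (10) holds w.h.p. over $\varepsilon$ alone. From now on the design is deterministic.

**Lemma 6 (Wide Block).** *(a) In any $\mathcal H$, suppose that $\|\xi_j\|\le\mu/2$ on the block. Then $\|h_j\|\le16\mu$ on $U\cup V$, and $h_j=0$ on the rest of the block.*

*(b) In $(\mathcal H_\circ,C_\circ)$, let $\theta_i^\star=2Be$ on $U$, where $B\gg\sqrt\ell$. There is $c_1>0$ such that, w.h.p., every FSL estimate with $0<\mu\le c_1\sqrt\ell$ has $\|\tilde\theta_\dagger\|\ge c_1\sqrt{s\ell}$.*

*Proof.* Throughout, let $y=|V|^{-1/2}\sum_{j\in V}h_j$.

(a) Take $\mu=1$ and solve FSL using only $U\cup V$. By (3), the largest errors on these two sets satisfy $D_V\le4D_U$ and $D_U\le2+4D_V/k_0^2$. Hence $D_U\le4$, $D_V\le16$ and $\|y\|\le16\sqrt s$.

For this solution $a_\dagger^\top\rho=\xi_\dagger$ and $g_j^\top\rho=g_j^\top\varepsilon-\langle g_j,p\rangle\eta'y/\sqrt2$. By (G2), all of these have norm less than one. So this is the unique solution on the whole block.

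(b) Suppose that $\mu\le c_1\sqrt\ell$ and $\|h_\dagger\|<c_1\sqrt{s\ell}$. We derive a contradiction on an event that does not depend on $\mu$ and holds w.h.p. Write $\rho_w=w^\top\rho$ and $\rho_\dagger=a_\dagger^\top\rho$.

**Step 1 (the displacement along $p$ is small).** By (2),
$$\|\rho_{u_0}\|\le\sqrt{|U|},\qquad\|\rho_{u_1}\|\le\sqrt{|V|}=\tfrac14\eta\sqrt{|U|},\qquad\|\rho_\dagger\|\le1.$$
By construction,
$$\eta'\rho_{u_2}=\rho_{u_1}-\eta\rho_{u_0},\qquad\sqrt2\rho_p=\rho_{u_2}+\rho_\dagger,\qquad\sqrt2\rho_q=\rho_{u_2}-\rho_\dagger.\tag{11}$$
Hence $\|\rho_p\|,\|\rho_q\|\le\sqrt s$. The component of the residual along $q$ is
$$\mu\rho_q=q^\top\varepsilon-(\eta'y-h_\dagger)/\sqrt2,$$
and $\|q^\top\varepsilon\|\le c_1\sqrt{s\ell}$ w.h.p. It follows that both $y$ and $\omega=(\eta'y+h_\dagger)/\sqrt2$ have norm at most $4c_1\sqrt{s\ell}$.

**Step 2 (the subgradient along $p$ is large).** For $i\in U$, (3) gives $v_i=2Be+\xi_i-\eta y/\sqrt{|U|}$. By (1) and Step 1, this is $2Be+O(\sqrt\ell)$ uniformly in $i$. Since $\mu\le c_1\sqrt\ell\ll B$, we have $\langle a_i^\top\rho,e\rangle\ge1/2$ for large $N$.

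Thus $\langle\rho_{u_0},e\rangle\ge\sqrt{|U|}/2$. By (11), $\langle\rho_{u_2},-e\rangle\ge\eta\sqrt{|U|}/4$. Since $|U|\ge s/5$, for large $N$ we get
$$\langle\rho_p,-e\rangle\ge\eta\sqrt s/15.$$

**Step 3 (contradiction with flatness).** The component of the residual in $E$ is
$$\mu\rho_E=\varepsilon_E-p\otimes\omega-\sum_jg_j\otimes\tilde\theta_j,$$
where $\tilde\theta_j$ is the coefficient of $g_j$. Use the inequalities $\|w\|^2/(2\mu)\ge\langle\rho_E,w\rangle-\mu\|\rho_E\|^2/2$ and $\|\vartheta_j\|\ge\langle g_j^\top\rho,\vartheta_j\rangle$ in the definition of $F_\mu$. They give
$$F_\mu(v)\ge\langle\rho_E,v\rangle-\mu\|\rho_E\|^2/2\qquad\text{for all }v.$$
By (2), equality holds at $v=\varepsilon_E-p\otimes\omega$. Therefore, using (9) and Step 2,
$$G_\mu(-Re)\ge G_\mu(-\omega)+\langle\rho_p,\omega-Re\rangle\ge G_\mu(0)-(Q+1)\sqrt s\|\omega\|+\eta\sqrt sR/15.$$
Comparison with (10) gives
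$$\|\omega\|\ge\frac{\eta R}{30(Q+1)}\ge\frac{\eta\nu\sigma\sqrt{s\ell}}{30(Q+1)}.$$
This contradicts Step 1 if $c_1<\eta\nu\sigma/(120(Q+1))$. ∎

### A.4 Theorem 2: Proof

**Proof of Theorem 2.1.** Let $\mu=K\sqrt\ell$ with $K^2\kappa^2\ge10\operatorname{tr}C$. By (1), w.h.p. every $\|\xi_j\|$ is at most $\kappa\mu$.

The $d+1$ vectors $x_k^\star$ lie in the span of the coefficients, so they are linearly dependent. Lemmas 4(a) and 6(a) therefore apply, and (3) gives $\|h_i\|\le2\mu$ on the plain block. No $g_j$ is selected, so all false positives lie in a fixed set of at most $s$ columns. Consequently
$$D\le\mu/\kappa\ \text{ w.h.p.},\qquad\Delta=O_P\big(\kappa^{-1}\mu\sqrt{\log s}\big).\tag{12}$$
For fixed $d$, Lemma 1 now gives the oracle property when $\sqrt{\ell\log s}\ll\lambda\ll B/\sqrt s$.

Next take $\lambda=B\sqrt\ell$, and consider $\check\theta$ from the proof of Lemma 1. Since $D=o_P(B)$ and $\hat\Sigma_{11}$ is the identity, w.h.p.
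$$\max_{i\in\mathcal S}\|\check\theta_i-\theta_i^\star\|\le\max_i\|\xi_i\|+2\sqrt\ell=o_P(B).$$
By (8), the quantity (4) is at most $D(\max_j\|Z_j\|+2\Gamma\sqrt\ell)=O_P(\ell)=o_P(\lambda)$. Hence w.h.p. $\hat\theta=\check\theta$ and $\hat{\mathcal S}=\mathcal S$. ∎

**Proof of Theorem 2.2.** Set $\theta_i^\star=Be$ on the plain block, $\theta_i^\star=2Be$ on $U$, and $\theta_i^\star=2B\zeta_k$ on input group $k$. These coefficients have rank $d+1$.

Consider any $\mu$, any $\lambda$, and any estimates with $\hat{\mathcal S}=\mathcal S$. The events used below do not depend on these choices.

**Step 1 (the cost of $\lambda$).** W.h.p., $\|a_i^\top Y\|\le2B$ throughout the plain block. On that block,
$$\hat\theta_{O,i}=a_i^\top Y,\qquad\tilde\theta_i=T_\mu(a_i^\top Y),\qquad\hat\theta_i=T_{\lambda/\|\tilde\theta_i\|}(a_i^\top Y),$$
and the last two are nonzero. The block has at least $s/2$ columns, so
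$$\mu<2B,\qquad\lambda<4B^2,\qquad\|\hat\theta-\hat\theta_O\|\ge\frac{\lambda\sqrt{s/2}}{2B}.\tag{13}$$

**Step 2 (a large false positive).** If $\mu\le c_1\sqrt\ell$, Lemma 6(b) gives $\|\tilde\theta_\dagger\|\ge c_1\sqrt{s\ell}$.

Suppose instead that $c_1\sqrt\ell<\mu<2B$. Then $x^\star=-\zeta$. The Gram matrix of the rank block has eigenvalues at least $1/2$. By (5), the noisy and noiseless FSL solutions on that block differ by at most $2(\sum\|\xi_j\|^2)^{1/2}=O_P(\sqrt s)$, where the sum is over the block.

Since $\kappa\le\delta\le1/m$, we have $\delta\sqrt{n_2}\ge\kappa^3\sqrt s/3$ for large $N$. Lemma 4(b) then gives
$$\|\tilde\theta_*\|\ge c_1\sqrt\ell\,(\eta\kappa^3\sqrt s/9-1)-O_P(\sqrt s).$$
By (7), there is $c_2>0$ such that, in both cases, w.h.p. some $j\in\{*,\dagger\}$ has $\|\tilde\theta_j\|\ge c_2\kappa^3\sqrt{s\ell}$.

**Step 3 (removing it).** This column is orthogonal to all true columns, so the AFSL optimality condition at $j$ is $\|\xi_j\|\le\lambda/\|\tilde\theta_j\|$.

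Let $\Xi=\min(\|\xi_*\|,\|\xi_\dagger\|)$. This is the smaller norm of two independent $\mathcal N(0,C_\circ)$ elements, so it is almost surely positive. We have $\lambda\ge c_2\kappa^3\sqrt{s\ell}\,\Xi$, and (13) yields
$$\|\hat\theta-\hat\theta_O\|\ge\frac{c_2\kappa^3}{3}\,\Xi\,\frac{s\sqrt\ell}{B},\qquad4B^2>c_2\kappa^3\sqrt{s\ell}\,\Xi.\tag{14}$$
For fixed $d$, the first inequality is the claimed bound. The second fails w.h.p. when $B^2\ll\sqrt{s\ell}$, and then no estimate has support $\mathcal S$. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Sufficiency is Theorem 1. For necessity, suppose that $B^2/(s^2\ell)$ is bounded along a subsequence. Apply Theorem 2 with $d=0$, $M=80\tau^2$, $\phi=\min(1/2,1-1/\tau)$, and $B$ replaced by $\max(B,s\sqrt\ell)$. Assumptions 1 and 2 hold, and part 2 rules out the oracle property along that subsequence. ∎

**Corollary 2.** Let $d\to\infty$ so slowly that
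$$\kappa^{-6}\ll\min\Big\{s,\ \ell,\ \frac{B^2}{s\ell\log s},\ \frac{s^2\ell}{B^2}\Big\}.$$
Then (7) holds and $\kappa\to0$. Take $\mu=\kappa^{-2}\sqrt\ell$, and choose $\lambda$ with $\kappa^{-3}\sqrt{\ell\log s}\ll\lambda\ll B/\sqrt s$.

Fix a finite-dimensional $\mathcal H$ and a covariance $C$. For large $N$ we have $\dim\mathcal H\le d$ and $\kappa^{-2}\ge10\operatorname{tr}C$. So (12) holds, and Lemma 1 proves part 1.

For the coefficients used in Theorem 2.2, the first lower bound in (14) tends to infinity in probability. This proves part 2.

Those coefficients satisfy $\langle\beta_i^\star,e\rangle\ge b_N$ on $\mathcal S$. Their projections onto the first $k$ eigenfunctions therefore have the same support and satisfy Assumption 1. This proves part 3. ∎
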